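# Linear Surrogate Regret Bounds for Convex Smooth Losses via Score Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear surrogate regret bound passes the convergence rate of a surrogate loss on to a target loss. Cao, Bao, Feng, and An showed that their convolutional Fenchel–Young losses satisfy such a bound for every discrete target loss while being convex and smooth. Their proof identifies an infimal convolution with a conjugate, computes the surrogate Bayes risk by biconjugation, and then decomposes the regret. We prove the same theorem, with the same loss, links, hypotheses, and constant, without these three steps. The regret bound follows by comparing a score with one explicit translate of it, and this comparison does not use convexity. Convexity and smoothness follow in the same way, by substituting a feasible point into the minimum that defines the loss.

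## 1 Introduction

Classification, ranking, and many other prediction tasks are evaluated by a discrete target loss $\ell$, which is difficult to minimize directly. A learner therefore fits a score $\theta\in\mathbb R^d$ under a surrogate loss $L$, and converts the score into a prediction through a link $\varphi$. This procedure is justified by a *surrogate regret bound*. The bound is *linear* if there is a constant $C$ such that, for all scores $\theta$ and class distributions $\eta$,

$$
\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le C\,\mathtt{Regret}_L(\theta,\eta). \tag{1}
$$

Consistent polyhedral surrogates satisfy (1), whereas smooth and locally strongly convex ones are limited to square-root bounds [6]. Cao et al. [4] discovered that smoothness and convexity alone are no obstacle.

**Theorem 1 (Informal version of Theorem 7; due to [4]).** *For every discrete target loss with $N$ possible predictions, the convolutional Fenchel–Young loss built from a strongly convex negentropy is convex and smooth, and it satisfies (1) with $C=N$.*

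This paper gives a simpler proof. Up to an additive constant, the surrogate risk has the form

$$
F(\theta)-\langle\theta,p\rangle,\qquad F(\theta)=\min_{\pi\in\Delta^N}\Omega^*(\theta+A\pi),
$$

where the columns $a_t$ of $A$ encode the predictions and $p$ is the mean encoded label. Take a minimizer $\pi$ and an optimal prediction $s$, and move the score to

$$
\theta^+=\theta+A\pi-a_s .
$$

Since $\theta^++a_s=\theta+A\pi$, this move cannot increase $F$. It lowers the linear term by $\langle A\pi-a_s,p\rangle$, which is exactly the $\pi$-average of the target regrets. The surrogate regret is therefore at least this average, and a prediction of largest weight satisfies (1) with $C=N$.

Sections 3.1–3.3 prove the theorem. Section 3.4 and Section 4 contain supplements on which the proof does not depend, including an example in which the constant $N$ is optimal.

### 1.1 Related Works

**Convolutional Fenchel–Young losses.** The loss, the link, the main theorem, and the idea of passing through the $\pi$-averaged target regret all belong to Cao et al. [4], who build on Fenchel–Young losses [3]. Theirs is the only earlier proof of the theorem that we know. Sakaue et al. [11] quote the theorem and develop further tools for these losses in online prediction. Our contribution is the translation argument, which we compare with the original proof in Section 5.

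**Surrogate regret bounds.** Linear bounds for non-smooth losses include those for the hinge loss [1], for polyhedral losses [6], and for the max-min loss of Nowak-Vila et al. [9]. The last is generated by the negative target Bayes risk. Its risk is shown in [9], by Fenchel duality, to be minimized at $-a_s$; see also the embeddings of Finocchiaro et al. [5]. Our comparison score is this point shifted by $\theta+A\pi$.

Bounding a regret from below by testing a modified score is a standard device in calibration proofs [7, 12]. The closest instance we know is the binary analysis of Mohri and Zhong [8], who evaluate the risk at an endpoint of the linear piece of their loss. Our translation can be viewed as a multidimensional counterpart of that step. Their multiclass and structured surrogates are sum losses, which differ from the losses in Theorem 1.

**Smoothness of infimal convolutions.** It is classical that infimal convolution of convex functions preserves convexity and smoothness [2, Chapters 2 and 5]. Section 3.2 writes out the case we need, and we claim no novelty for it.

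## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex in $\mathbb R^n$, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. A function is *$\beta$-smooth* if it is differentiable and its gradient is $\beta$-Lipschitz.

### 2.1 Discrete Prediction Problems and Target Losses

There are $K$ classes and $N$ predictions. As in [4], the target loss $\ell:[N]\times[K]\to\mathbb R$ comes with a $(\rho,\ell^\rho)$-decomposition

$$
\ell(t,y)=\langle\rho(y),a_t\rangle+c(y), \tag{2}
$$

where $\rho(y)\in\mathbb R^d$ and $a_t=\ell^\rho(t)\in\mathbb R^d$. Every target loss has one: take $d=K$, $\rho(y)=e_y$, $a_t=(\ell(t,y))_{y\in[K]}$, and $c=0$. Let $A$ be the matrix with columns $a_1,\dots,a_N$, denoted by $\mathcal L^\rho$ in [4].

For $\eta\in\Delta^K$, put $p_\eta=\sum_y\eta_y\rho(y)$ and $R_\ell(t,\eta)=\sum_y\eta_y\ell(t,y)$. A prediction $s$ is *optimal for $\eta$* if it minimizes $R_\ell(\cdot,\eta)$. For such an $s$, the target regret is

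$$
\mathtt{Regret}_\ell(t,\eta):=R_\ell(t,\eta)-R_\ell(s,\eta)=\langle a_t-a_s,p_\eta\rangle\ge0. \tag{3}
$$

### 2.2 Surrogate Losses and Surrogate Regret

The risk and regret of a surrogate loss $L:\mathbb R^d\times[K]\to\mathbb R$ are

$$
R_L(\theta,\eta)=\sum_y\eta_yL(\theta,y),\qquad
\mathtt{Regret}_L(\theta,\eta)=R_L(\theta,\eta)-\inf_{\theta'\in\mathbb R^d}R_L(\theta',\eta).
$$

### 2.3 Negentropies and Smoothness

The conjugate of a negentropy $\Omega:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is $\Omega^*(u)=\sup_p\{\langle u,p\rangle-\Omega(p)\}$. We keep the standing assumption of [4].

**Condition 1.** *The function $\Omega$ is proper, convex, and lower semicontinuous. It is finite on $\operatorname{conv}\{\rho(1),\dots,\rho(K)\}$, and $\Omega^*$ is finite on $\mathbb R^d$.*

For $\mu>0$, we call $\Omega$ *$\mu$-strongly convex* if, for all $p,q\in\operatorname{dom}\Omega$ and $\lambda\in[0,1]$,

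$$
\Omega((1-\lambda)q+\lambda p)\le(1-\lambda)\Omega(q)+\lambda\Omega(p)-\tfrac\mu2\lambda(1-\lambda)\|p-q\|^2 .
$$

A different norm would only change $\mu$. We will express smoothness of a function $G$ through the upper bound

$$
G(x+h)\le G(x)+\langle q,h\rangle+\frac{\|h\|^2}{2\mu}\qquad\text{for all }h\in\mathbb R^d. \tag{4}
$$

The following textbook facts [2, Chapter 5], [10, Proposition 12.60] involve neither the target loss nor the construction. Their short proofs are included in Appendix A.1.

**Lemma 2 (Quadratic upper bounds).**

(a) *Let $\Omega$ satisfy Condition 1 and be $\mu$-strongly convex. For each $x$, the supremum defining $\Omega^*(x)$ is attained at some $q$, and (4) holds for $G=\Omega^*$ with this $q$.*

(b) *Let $G:\mathbb R^d\to\mathbb R$ be convex, and suppose that each $x$ admits a vector $q$ satisfying (4). Then $G$ is $(1/\mu)$-smooth, and $q=\nabla G(x)$.*

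## 3 Convexity, Smoothness, and Linear Regret by Substitution

We first recall the loss and the link. We then prove convexity and smoothness (Proposition 5) and the regret bound (Theorem 6), which together give the main result.

### 3.1 Construction

Assume Condition 1. The function $\Omega^*$ is a finite supremum-valued envelope of affine functions, that is, a real-valued convex function on $\mathbb R^d$, so it is continuous. Hence the minimum

$$
F(\theta):=\min_{\pi\in\Delta^N}\Omega^*(\theta+A\pi) \tag{5}
$$

is attained. Let $\Pi(\theta)$ be its set of minimizers. Put $T(p)=-\min_t\langle p,a_t\rangle$ and $\Omega_T=\Omega+T$. The next two definitions are those of [4, Section 3.1].

**Definition 3 (Convolutional Fenchel–Young loss).** The loss $L=L_{\Omega_T}$ is

$$
L(\theta,y)=F(\theta)+\Omega_T(\rho(y))-\langle\theta,\rho(y)\rangle .
$$

**Definition 4 ($\pi$-argmax link).** Choose any $\pi(\theta)\in\Pi(\theta)$ for each $\theta$. A $\pi$-argmax link is any map $\varphi$ with $\varphi(\theta)\in\operatorname{argmax}_{t\in[N]}\pi_t(\theta)$.

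The term $\Omega_T(\rho(y))$ is finite and does not depend on the score. It therefore cancels when two scores are compared, and for all $\theta,\theta'$,

$$
\mathtt{Regret}_L(\theta,\eta)\ge R_L(\theta,\eta)-R_L(\theta',\eta)
=F(\theta)-F(\theta')+\langle\theta'-\theta,p_\eta\rangle. \tag{6}
$$

Each argument below bounds $F$ at a new score by substituting one point of $\Delta^N$ into (5).

### 3.2 Convexity and Smoothness

**Proposition 5 (Convexity and smoothness).** *Under Condition 1, $F$ and every $L(\cdot,y)$ are convex. If $\Omega$ is also $\mu$-strongly convex, they are $(1/\mu)$-smooth.*

*Proof.* Since $L(\cdot,y)-F$ is affine, it suffices to treat $F$. Take $\pi\in\Pi(\theta)$ and $\pi'\in\Pi(\theta')$, and put $u=\theta+A\pi$ and $u'=\theta'+A\pi'$. Then $F(\theta)=\Omega^*(u)$ and $F(\theta')=\Omega^*(u')$.

For $\lambda\in[0,1]$, substitute $(1-\lambda)\pi+\lambda\pi'$ into (5) and use the convexity of $\Omega^*$:

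$$
F((1-\lambda)\theta+\lambda\theta')\le\Omega^*((1-\lambda)u+\lambda u')\le(1-\lambda)F(\theta)+\lambda F(\theta').
$$

Thus $F$ is convex. If $\Omega$ is $\mu$-strongly convex, let $q$ be given by Lemma 2(a) at $u$, and substitute $\pi$ itself:

$$
F(\theta+h)\le\Omega^*(u+h)\le F(\theta)+\langle q,h\rangle+\frac{\|h\|^2}{2\mu}. \tag{7}
$$

By Lemma 2(b), $F$ is $(1/\mu)$-smooth and $\nabla F(\theta)=q$. ∎

### 3.3 Linear Surrogate Regret Bounds

**Theorem 6 (Linear surrogate regret bound).** *Assume Condition 1. Let $\theta\in\mathbb R^d$, $\eta\in\Delta^K$, and $\pi\in\Pi(\theta)$, and let $\hat t$ maximize $\pi_t$. Then*

$$
\frac1N\,\mathtt{Regret}_\ell(\hat t,\eta)\le\sum_{t=1}^N\pi_t\,\mathtt{Regret}_\ell(t,\eta)\le\mathtt{Regret}_L(\theta,\eta). \tag{8}
$$

*Proof.* The first inequality holds because $\pi_{\hat t}\ge1/N$ and target regrets are non-negative. For any $s\in[N]$, substituting $e_s$ into (5) gives

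$$
F(\theta+A\pi-a_s)\le\Omega^*(\theta+A\pi)=F(\theta). \tag{9}
$$

Choose $s$ optimal for $\eta$ and apply (6) with $\theta'=\theta+A\pi-a_s$. By (9) and (3),

$$
\mathtt{Regret}_L(\theta,\eta)\ge\langle A\pi-a_s,p_\eta\rangle=\sum_{t=1}^N\pi_t\,\mathtt{Regret}_\ell(t,\eta).\qquad\blacksquare
$$

**Theorem 7 (Main result; [4, Theorem 15]).** *Let $\ell$ be a target loss with any decomposition (2). Let $\Omega$ satisfy Condition 1 and be $\mu$-strongly convex on its domain. Then $L_{\Omega_T}(\cdot,y)$ is convex, differentiable, and $(1/\mu)$-smooth on $\mathbb R^d$ for every $y\in[K]$. Every $\pi$-argmax link $\varphi$ satisfies*

$$
\mathtt{Regret}_\ell(\varphi(\theta),\eta)\le N\,\mathtt{Regret}_{L_{\Omega_T}}(\theta,\eta)
\qquad\text{for all }(\theta,\eta)\in\mathbb R^d\times\Delta^K .
$$

*Proof.* Apply Proposition 5, and apply Theorem 6 with $\pi=\pi(\theta)$ and $\hat t=\varphi(\theta)$. ∎

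The argument allows any choice of minimizer and any tie-breaking rule. It also covers distributions on the boundary of $\Delta^K$, since it never requires the surrogate risk to attain its infimum.

### 3.4 Bonus: Gradient, Probability Estimation, and Conjugacy

Throughout this subsection, assume the hypotheses of Theorem 7. Lemma 2(b), applied to $\Omega^*$, shows that the vector $q$ in (7) equals $\nabla\Omega^*(u)$. Thus we have already proved the envelope formula of [4] in this setting:

$$
\nabla F(\theta)=\nabla\Omega^*(\theta+A\pi)\qquad\text{for every }\pi\in\Pi(\theta).
$$

Adding a gradient step to the translation also controls the error of $\nabla F(\theta)$ as an estimator of $p_\eta$.

**Corollary 8 (Prediction and estimation together).** *For all $\theta$, $\eta$, and $\pi\in\Pi(\theta)$,*

$$
\sum_{t=1}^N\pi_t\,\mathtt{Regret}_\ell(t,\eta)+\frac\mu2\|\nabla F(\theta)-p_\eta\|^2\le\mathtt{Regret}_L(\theta,\eta).
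$$

Cao et al. bound the two terms separately, and the bound on their sum can also be derived from their regret decomposition.

Their starting point was the identity that makes $L$ the Fenchel–Young loss generated by $\Omega_T$. We have not used this identity, but it follows from (9).

**Corollary 9 (Conjugate of $\Omega_T$).** *We have $F=\Omega_T^*$.*

Both corollaries are proved in Appendix A.

## 4 Example: Multiclass Classification

For the 0-1 loss, take $N=d=K\ge2$, $\rho(y)=e_y$, $a_t=\mathbf 1-e_t$, and $c=0$. Let $\Omega(p)=\sum_ip_i\ln p_i$ on $\Delta^K$, and $+\infty$ elsewhere. Then

$$
F(\theta)=\min_{\pi\in\Delta^K}\ln\sum_{i=1}^Ke^{\theta_i+1-\pi_i},\qquad \theta^+=\theta-\pi+e_s .
$$

The inner minimization spends one unit of mass on lowering the scores. The translation removes that same mass from $\theta$ and gives it to a most likely class $s$. At the new score, the inner minimization can spend its unit on class $s$ and obtain the old value. Meanwhile, the expected score of the true class has risen by $\eta_s-\langle\pi,\eta\rangle$.

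Although this comparison tests only one score, it gives the best possible constant here.

**Proposition 10 (Optimality of the constant).** *For this loss and any $\pi$-argmax link, inequality (1) fails for every $C<K$.*

The proof is in Appendix B.

## 5 Discussion

**Comparison with the original proof.** The proof in [4] first computes $T^*$ from the conjugacy of support and indicator functions. It applies the theorem on the conjugate of a sum to obtain $F=\Omega_T^*$. It then evaluates the surrogate Bayes risk by the Fenchel–Moreau theorem and splits the regret into a Fenchel–Young gap and the averaged target regret. Inequality (9) replaces this entire chain.

For differentiability and smoothness, [4] applies two duality theorems to $\Omega_T$, again through $F=\Omega_T^*$. We retain only the elementary smoothness facts in Lemma 2. In exchange for its additional work, the original proof gives an exact formula for the surrogate regret, which the theorem does not require.

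**What the regret bound uses.** The proof of Theorem 6 remains valid if $\Omega^*$ in (5) is replaced by any continuous function, convex or not. The linear rate therefore comes from minimizing over the convex hull of the vectors $a_t$, and the choice of $\Omega$ supplies convexity and smoothness.

**Inexact minimizers and other links.** Suppose $\pi\in\Delta^N$ solves (5) only up to an additive error $\varepsilon$. Then $F(\theta+A\pi-a_s)\le F(\theta)+\varepsilon$, so (8) holds with $\varepsilon$ added to its last term. The randomized and sparse links of [4] are analyzed through the second inequality in (8), so their analyses can use the present proof as well.

## 6 Conclusion

The main theorem on convolutional Fenchel–Young losses follows from three substitutions into the minimum defining the loss. A mixture of minimizers gives convexity, a fixed minimizer gives smoothness, and the vertex of an optimal prediction gives the linear surrogate regret bound.

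## Appendix A: Deferred Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2

Both arguments are standard.

(a) The function $H(p)=\langle x,p\rangle-\Omega(p)$ is upper semicontinuous and finite somewhere. Its superlevel sets are bounded, because $H(p)\pm p_i\le\Omega^*(x\pm e_i)<\infty$. Hence it has a maximizer $q$.

For $p\in\operatorname{dom}\Omega$ and $\lambda\in(0,1)$, strong convexity gives

$$
H(q)\ge H((1-\lambda)q+\lambda p)\ge(1-\lambda)H(q)+\lambda H(p)+\tfrac\mu2\lambda(1-\lambda)\|p-q\|^2 .
$$

Subtract $(1-\lambda)H(q)$, divide by $\lambda$, and let $\lambda\downarrow0$. This yields $H(p)\le\Omega^*(x)-\frac\mu2\|p-q\|^2$. Therefore

$$
\begin{aligned}
H(p)+\langle p,h\rangle
&\le\Omega^*(x)+\langle q,h\rangle+\langle p-q,h\rangle-\tfrac\mu2\|p-q\|^2\\
&\le\Omega^*(x)+\langle q,h\rangle+\frac{\|h\|^2}{2\mu}.
\end{aligned}
$$

The supremum of the left side over $p$ is $\Omega^*(x+h)$.

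(b) Convexity and (4), applied to $-h$, give

$$
G(x+h)\ge2G(x)-G(x-h)\ge G(x)+\langle q,h\rangle-\frac{\|h\|^2}{2\mu}.
$$

Together with (4), this shows that $G$ is differentiable at $x$ with gradient $q$. Let $q'=\nabla G(x')$. A convex function lies above its tangent planes, so

$$
G(x')+\langle q',x+h-x'\rangle\le G(x+h)\le G(x)+\langle q,h\rangle+\frac{\|h\|^2}{2\mu}.
$$

With $h=\mu(q'-q)$, this becomes

$$
\tfrac\mu2\|q'-q\|^2\le G(x)-G(x')-\langle q',x-x'\rangle .
$$

Adding the same inequality with $x$ and $x'$ exchanged gives $\mu\|q'-q\|^2\le\langle q'-q,x'-x\rangle$. By Cauchy–Schwarz, $\|q'-q\|\le\|x'-x\|/\mu$. ∎

### A.2 Proof of Corollary 8

Let $u=\theta+A\pi$ and $q=\nabla F(\theta)$, and let $s$ be optimal for $\eta$. Put $\theta'=u-a_s+h$. Substituting $e_s$ into (5) and using the second inequality of (7), we get

$$
F(\theta')\le\Omega^*(u+h)\le F(\theta)+\langle q,h\rangle+\frac{\|h\|^2}{2\mu}.
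$$

Hence (6) gives

$$
\mathtt{Regret}_L(\theta,\eta)\ge\langle A\pi-a_s,p_\eta\rangle+\langle p_\eta-q,h\rangle-\frac{\|h\|^2}{2\mu}.
$$

Choose $h=\mu(p_\eta-q)$ and use (3). ∎

### A.3 Proof of Corollary 9

Let $\pi\in\Pi(\theta)$ and $u=\theta+A\pi$. Since $-T(p)\le\langle p,A\pi\rangle$ for every $p$,

$$
\langle\theta,p\rangle-\Omega_T(p)\le\langle u,p\rangle-\Omega(p)\le\Omega^*(u)=F(\theta). \tag{10}
$$

By the proof of Proposition 5, $q=\nabla F(\theta)$ attains the supremum defining $\Omega^*(u)$. Thus the second inequality is an equality at $p=q$. Convexity of $F$ and (9) give

$$
\langle q,A\pi-a_s\rangle\le F(\theta+A\pi-a_s)-F(\theta)\le0\qquad\text{for every }s\in[N].
$$

Hence $\langle q,A\pi\rangle=-T(q)$, and the first inequality in (10) is also an equality at $q$. Taking the supremum over $p$ proves the claim. ∎

## Appendix B: Deferred Proof in Section 4

### B.1 Proof of Proposition 10

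By the arithmetic–geometric mean inequality, $F(0)=\ln K+1-1/K$. Let $j=\varphi(0)$. For $0<\delta<1/(K(K-1))$, set

$$
\eta_j=\frac1K-(K-1)\delta,\qquad \eta_i=\frac1K+\delta\quad(i\ne j).
$$

Then $\mathtt{Regret}_\ell(j,\eta)=K\delta$. For any $\theta'$ and $\pi'\in\Pi(\theta')$, the definition of $\Omega^*$ gives

$$
F(\theta')-\langle\theta',\eta\rangle\ge\langle\mathbf 1-\pi',\eta\rangle-\Omega(\eta)\ge1-\frac1K-\delta-\Omega(\eta).
$$

Using $\ln z\le z-1$, we obtain

$$
\mathtt{Regret}_L(0,\eta)\le\delta+\sum_i\eta_i\ln(K\eta_i)
\le\delta+K\sum_i\eta_i^2-1=\delta+K^2(K-1)\delta^2 .
$$

Any constant in (1) must therefore satisfy $C\ge K/(1+K^2(K-1)\delta)$. Letting $\delta\downarrow0$ gives $C\ge K$. ∎
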